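# Complex Noise Amplitudes Simplify the Proof of Schedule-Order Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a cycle of learning rates and noise levels backwards can change which matrix completion SGD selects, with no change in training fit or spectrum. We give a short, self-contained proof of the repeated-cycle theorem that establishes this effect, including its uniform mean and variance bounds. The idea is to let the noise amplitude be complex. One contraction inequality bounds the forward–reverse contrast by a constant times the number of cycles, on a disc that does not depend on the horizon. Cauchy's inequality then reduces the theorem to a single Taylor coefficient, which we evaluate by summation by parts. The proof needs no stationary process and no slow-cycle expansion of the nonlinear dynamics. It covers all Lipschitz loops. For $C^2$ loops, a short addition improves the period error from $1/N$ to $1/N^2$.

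## 1 Introduction

Two schedules can use every control equally often and still lead to different predictions. Anonymous (2027, Theorem 1) proves this for a rank-two Gram learner with label-noise variance of order $\varepsilon$. A loop of $N$ updates is repeated $M=\lfloor t/\varepsilon\rfloor$ times, forwards in one run and backwards in another. Half the difference between the selected angles has mean $t\mu+O(t/N+t\varepsilon+\varepsilon)$, where $\mu$ is a line integral around the loop.

The difficulty is uniformity in $N$. A Taylor remainder of size $\varepsilon^{3/2}$ per update sums to $tN\sqrt\varepsilon$. Even a remainder of size $\varepsilon^2$ would sum to $tN\varepsilon$, which exceeds the claimed error by a factor $N$. The remainders of the two runs must therefore cancel. The original proof obtains this cancellation by expanding the exact nonlinear process in the loop speed, and then differentiating that expansion in the noise amplitude.

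We obtain it from analyticity. Fix $M$ and $N$, and let $F(\delta)$ be the mean half-contrast at amplitude $\delta$. Pairing each forward update with a reverse update at the same control gives $F(\delta)=O(M)$. This crude bound holds on a fixed complex disc, so it passes to every Taylor coefficient. Since $F$ is even and $F(0)=0$,

$$F(\delta)=q\,\delta^2+O(M\delta^4).$$

At $\delta=\sqrt\varepsilon$ the remainder is the required $O(t\varepsilon)$. The coefficient $q$ can be found by letting $\delta\to0$ at a fixed horizon, where no uniform remainder bound is needed.

We make three contributions:

- We prove the full theorem from one contraction inequality, one Taylor expansion and one summation by parts.
- We weaken its hypotheses to Lipschitz loops and to noise with vanishing third moments.
- We sharpen its period error to $t/N^2$ under the original hypotheses.

## 2 Related work

**Schedule-dependent completion.** The learner, the flux and the theorem are due to Anonymous (2027), whose Appendix A contains the only earlier proof we know. From that paper we take the ideas of synchronous contraction, of a second-order expansion of the relaxed angle, and of bounding the influence of one innovation. We prove each in the form needed and invoke none of its results. Our argument replaces its passage from a local expansion to many cycles.

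**Motion near a manifold of minima.** Li et al. (2022), building on Katzenberger (1991), study SGD through the endpoint map of gradient flow. Invariance of this map removes the deterministic first-order term from its Taylor expansion. We use that observation at a fixed horizon only.

**Slow driving and geometric currents.** Cyclic controls produce geometric currents in stochastic systems (Sinitsyn & Nemenman, 2007). Avron et al. (2012) derive such currents for driven Markov processes by expanding around instantaneous stationary states. Here the only slowly driven system that we expand is a scalar linear recursion.

**Complex extensions of random contractions.** Coupling through shared noise is standard for iterated random functions (Diaconis & Freedman, 1999). Han & Marcus (2006), following an idea of Peres (1992), extend a contracting random iteration to complex parameters to prove that an entropy rate is analytic. Our invariant complex ball is constructed in the same way. We use it to carry a cancellation between two schedules to all orders in the noise.

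## 3 Matched schedules and covariance flux

### 3.1 The learner and its relaxed angles

The learner has two $2\times2$ blocks $U$ and $V$, numbered $b=1,2$, with targets $Y_1=\operatorname{diag}(1,4)$ and $Y_2=I$. The products $UU^\top$ and $VV^\top$ are observed, while $C=UV^\top$ is not. Write $|\cdot|$ for the Frobenius norm, and put

$$\mathsf S(z)=\begin{pmatrix}\sqrt2z_1&z_3\\ z_3&\sqrt2z_2\end{pmatrix},\qquad R(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

Either block $W$, with target $Y$, starts at $W_0=Y^{1/2}$. With controls $\lambda_k=(\alpha_k,\tau_k)$, innovations $\zeta_k\in\mathbb R^3$ and amplitude $\delta$, it follows

$$W_{k+1}=(I-H_k)W_k,\qquad H_k=\alpha_k\big(X_k+\delta\sqrt{\tau_k}\,\mathsf S(\zeta_k)\big),\qquad X_k=W_kW_k^\top-Y.\tag{1}$$

The controls sample a loop

$$\gamma:\mathbb R/\mathbb Z\to[\alpha_-,\alpha_+]\times[\tau_-,\tau_+],\qquad 0<\alpha_-\le\alpha_+<\tfrac14,\quad \tau_->0.$$

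The forward and reverse runs use $\lambda_k^\pm=\gamma(\pm k/N)$ for $L=MN$ updates.

Training ends with *relaxation* along the gradient flow $\dot W=-(WW^\top-Y)W$. Its endpoint has the form $\Pi(W)=Y^{1/2}R(\theta)$, and $\theta$ is the *relaxed angle* of $W$. Follow this angle continuously from zero along the line segments joining successive iterates, and call its final value $\Theta_b^\pm$. Appendix A shows that it is well defined for small $\delta$. The relative half-angle contrast is

$$d=\tfrac12\big[(\Theta_1^+-\Theta_2^+)-(\Theta_1^--\Theta_2^-)\big].$$

### 3.2 The flux of one block

The map $X\mapsto XY+YX$ multiplies $\mathsf S(e_i)$ by $\kappa_i$, where $\kappa=(2,8,5)$ for $Y_1$ and $\kappa=(2,2,2)$ for $Y_2$. The bounds on $\alpha$ let us fix $\rho<1$ with $|1-\alpha\kappa_i|<\rho$ throughout the rectangle.

Let $\Phi$ be the branch of the relaxed angle near $Y^{1/2}$ that vanishes there. Set

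$$A_{ij}=\Phi''(Y^{1/2})\big[\mathsf S(e_i)Y^{1/2},\,\mathsf S(e_j)Y^{1/2}\big],\qquad \Sigma=\operatorname{Cov}(\zeta_k).$$

For each pair $(i,j)$, define three smooth functions of the controls:

$$a_{ij}=(1-\alpha\kappa_i)(1-\alpha\kappa_j),\qquad v_{ij}=\frac{\alpha^2\tau\kappa_i\kappa_j\Sigma_{ij}}{1-a_{ij}},\qquad f_{ij}=\frac{\alpha^2A_{ij}}{2(1-a_{ij})}.$$

The flux of the block is

$$\mu_b=-\sum_{i,j}\oint_\gamma f_{ij}\,dv_{ij}=\sum_{i,j}\oint_\gamma v_{ij}\,df_{ij}.\tag{2}$$

This is the definition in Anonymous (2027, Eqs. (4)–(5)), written entry by entry. Put $\mu=\mu_1-\mu_2$.

## 4 Long-horizon selection from a fixed-horizon expansion

### 4.1 The selection theorem

Assume that $\gamma$ is Lipschitz. For each block, assume that the innovations are iid, bounded, centered and centrally symmetric, with the same law in both orientations. Different blocks and orientations may be independent or coupled in any way. Throughout, $K$ denotes a constant that may change between occurrences. It depends only on the rectangle, the loop and the bound on the innovations.

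**Theorem 1 (Repeated-cycle selection; Anonymous, 2027, for $C^2$ loops).** *There are $\varepsilon_0>0$ and $K$ such that, for all $t>0$, $N\ge1$ and $0<\varepsilon\le\varepsilon_0$, the runs with $\delta=\sqrt\varepsilon$ and $M=\lfloor t/\varepsilon\rfloor$ satisfy*

$$|\mathbb Ed-t\mu|\le K(t/N+t\varepsilon+\varepsilon),\qquad \operatorname{Var}d\le Kt\varepsilon N.\tag{3}$$

*For fixed $t$, if $N\to\infty$ and $\varepsilon N\to0$, the relaxed cross-blocks satisfy*

$$|C^+-C^-|\longrightarrow2\sqrt5\,|\sin(t\mu)|\quad\text{in }L^2.$$

*Both relaxed learners fit the observed blocks exactly and have Gram spectrum $(5,2,0,0)$.*

The original statement also restricts the noise to an interval on which the updates contract. That restriction is absorbed in $\varepsilon_0$, and we prove the contraction that we use.

### 4.2 Three estimates on a complex disc

We now fix one block and let $\delta$ vary independently of $M$ and $N$. Write

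$$F(\delta)=\tfrac12\big(\mathbb E\Theta^+(\delta)-\mathbb E\Theta^-(\delta)\big).$$

**Proposition 2 (Estimates at complex amplitude).** *There are $\delta_0>0$ and $K$ such that, for all $M,N\ge1$ and all innovation sequences, $\Theta^\pm$ and $F$ extend holomorphically to $|\delta|<\delta_0$, and the following hold.*

*(a) On this disc, $|F|\le KM$.*

*(b) On this disc, replacing one innovation changes $\Theta^\pm$ by at most $K$.*

*(c) The Taylor series of $\Theta^\pm$ at zero have no constant or linear term. The coefficient $q$ of $\delta^2$ in $F$ satisfies $|q-M\mu_b|\le K(1+M/N)$.*

Appendix A proves the proposition, without using central symmetry. Two classical inequalities turn it into the theorem.

The first is Cauchy's inequality. If $h(\delta)=\sum_nh_n\delta^n$ is bounded by $B$ on $|\delta|<\delta_0$, then $|h_n|\le B\delta_0^{-n}$. Hence

$$\Big|\sum_{n\ge m}h_n\delta^n\Big|\le2B\,|\delta/\delta_0|^m\qquad\text{for }|\delta|\le\delta_0/2.\tag{4}$$

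The second is the Efron–Stein inequality (Steele, 1986). Let $Z$ be a real square-integrable function of finitely many iid variables, and let $Z^{(j)}$ result from replacing the $j$th by an independent copy. Then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^{(j)})^2$.

**Proof of Theorem 1.** Take $\varepsilon_0=\delta_0^2/4$, with $\delta_0$ valid for both blocks. If $M=0$, then $d=0$ and $t<\varepsilon$, so (3) holds. Let $M\ge1$.

*Mean.* The amplitude enters (1) only through the products $\delta\zeta_k$, so central symmetry makes $F$ even. By (c), the series of $F(\delta)-q\delta^2$ starts at degree four. Part (a) and (4) give

$$|F(\sqrt\varepsilon)-\varepsilon q|\le KM\varepsilon^2\le Kt\varepsilon.\tag{5}$$

Part (c) and $0\le t-\varepsilon M<\varepsilon$ give $|\varepsilon q-t\mu_b|\le K(\varepsilon+t/N)$. Subtracting the two blocks proves the mean bound.

*Variance.* The change in $\Theta^\pm$ caused by replacing one innovation is holomorphic. It is bounded by $K$, by (b), and its series starts at degree two, by (c). By (4), it is at most $K\varepsilon$ at $\delta=\sqrt\varepsilon$. The Efron–Stein inequality gives $\operatorname{Var}\Theta_b^\pm\le KL\varepsilon^2\le Kt\varepsilon N$. The triangle inequality for standard deviations gives the bound for $d$ under any coupling.

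*Predictions.* The relaxed blocks are $U=Y_1^{1/2}R(\Theta_1)$ and $V=R(\Theta_2)$, which fit their targets. The nonzero eigenvalues of the full Gram matrix are those of

$$U^\top U+V^\top V=R(\Theta_1)^\top Y_1R(\Theta_1)+I,$$

namely $5$ and $2$. Also $C=Y_1^{1/2}R(\Theta_1-\Theta_2)$. The identity $R(\theta+d)-R(\theta-d)=2\sin d\,R(\theta+\pi/2)$ gives $|C^+-C^-|=2\sqrt5\,|\sin d|$. In the stated limit, (3) gives $d\to t\mu$ in $L^2$, and $|\sin|$ is Lipschitz. ∎

**Sharper rates and skewed noise.** Equation (5) bounds the whole nonlinear error at every period. The rate in $N$ therefore depends only on $q$. Symmetry was needed only to remove the cubic coefficient of $F$. Appendix B draws the following consequences.

**Corollary 3 (Period error and noise symmetry).** *If $\gamma$ is $C^2$, the term $t/N$ in (3) can be replaced by $t/N^2$. Both versions of (3) remain true if central symmetry is weakened to the vanishing of all joint third moments of each innovation. With neither condition, they hold with $t\sqrt\varepsilon$ in place of $t\varepsilon$ in the mean bound.*

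The last assertion recovers the mean bound of Anonymous (2027, Corollary A.1). Under the original hypotheses and for fixed $t$, choosing $N\asymp\varepsilon^{-1/5}$ gives root-mean-square error $O(\varepsilon^{2/5})$ in the prediction distance, using $O(\varepsilon^{-6/5})$ updates. The earlier bounds gave $O(\varepsilon^{1/3})$ using $O(\varepsilon^{-4/3})$ updates.

## 5 Discussion and Limitations

The saving comes from treating uniformity and evaluation separately. Parts (a) and (b) of Proposition 2 concern the nonlinear process, but need only Lipschitz bounds. Part (c) identifies the limit, but involves only the linearized process. The table lists what this replaces.

| Task | Anonymous (2027, Appendix A) | This proof |
|---|---|---|
| Control the angle increment | Rescaled increment on a section with constant relaxed endpoint, using six derivatives | One holomorphic function |
| Cancel the fixed-control drift | Stationary and periodic processes started in the infinite past, and a pathwise expansion with $O(N^{-2})$ remainder | Pair update $k$ with update $L-k$ |
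| Pass to small noise | Infinite series for a nonlinear connection, its first two amplitude derivatives, and its parity | Cauchy's inequality for an even function |
| Identify the flux | Corrector for the periodic covariance | Summation by parts |

The argument relies on analyticity, which the polynomial Gram update supplies. It does not cover variants whose noise depends on the state in a merely smooth way. We also do not compute $\varepsilon_0$ or $K$, so the separate numerical certificate of Anonymous (2027) is still needed at that paper's experimental noise level.

## 6 Conclusion

Reversal bounds the mean contrast by a constant times the number of cycles, however long each cycle is. Because this bound also holds at complex amplitudes, a fixed-horizon Taylor coefficient determines the long-horizon contrast up to $O(t\varepsilon)$. This gives the repeated-cycle selection theorem at full strength.

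## A Proof of the estimates at complex amplitude

Matrices may now be complex. Transposition does not conjugate, and $|X|^2=\sum_{i,j}|X_{ij}|^2$.

**The angle increment.** Start the relaxation flow at a complex $W$ whose residual $X=WW^\top-Y$ has $|X|<1/2$. Then $\dot X=-(XY+YX)-2X^2$. Since every $\kappa_i\ge2$,

$$\frac{d}{ds}|X|^2\le-4|X|^2+4|X|^3\le-2|X|^2\qquad\text{while }|X|\le\tfrac12.$$

Thus $|X(s)|\le e^{-s}/2$ and $|\dot W|\le e^{-s}|W|/2$. The flow therefore exists for all $s\ge0$ and converges, locally uniformly in its starting point. The time-$s$ maps of a polynomial vector field are holomorphic, so their locally uniform limit $\Pi$ is holomorphic. It fixes $Y^{1/2}$, satisfies $\Pi\Pi^\top=Y$, and commutes with right multiplication by rotations, as the flow does.

It follows that $\Phi=\arctan(\Pi_{12}/\Pi_{11})$ is holomorphic near $Y^{1/2}$. With the principal square root,

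$$g(X,H)=\Phi\big((I-H)(Y+X)^{1/2}\big)-\Phi\big((Y+X)^{1/2}\big)$$

is holomorphic near $(0,0)$. Choose $r_1>0$ so that $g$ is holomorphic on a neighborhood of $\{|X|,|H|\le r_1\}$. It is then bounded and Lipschitz on this set.

A real $W$ with positive determinant equals $(Y+X)^{1/2}$ times a rotation on the right. So for real $H$, with $(X,H)$ in this set, $g(X,H)$ is the change in the relaxed angle along the segment from $W$ to $(I-H)W$.

**One contraction inequality.** The residual follows $X_{k+1}=T(X_k)$, where

$$T(X)=(I-H)(Y+X)(I-H)-Y,\qquad H=\alpha\big(X+\delta\sqrt\tau\,\mathsf S(\zeta)\big),$$

with the current control and innovation. This map acts on complex symmetric matrices and is polynomial in $(X,\delta,\alpha,\sqrt\tau,\zeta)$. At $(X,\delta)=(0,0)$ it vanishes, and its derivative in $X$ has norm $\max_i|1-\alpha\kappa_i|<\rho$.

Controls and innovations range over a compact set. We can therefore choose $r>0$ so that $|X|,|\delta|\le r$ implies $\|\partial_XT\|\le\rho$ and $|X|,|H|\le r_1$. Next choose $0<\delta_0\le r$ so that $|T(0)|\le(1-\rho)r$ whenever $|\delta|\le\delta_0$. For these amplitudes, every $T$ is a $\rho$-contraction of the ball $|X|\le r$ into itself.

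Since $X_0=0$, all residuals stay in this ball. Consequently

$$\Theta(\delta)=\sum_{k<L}g_k,\qquad g_k=g(X_k,H_k),$$

is holomorphic on $|\delta|<\delta_0$ and equals the lifted angle for real $\delta$. It is bounded by $KL$, so its expectation is holomorphic too.

Now take two runs at the same amplitude, marking the second by tildes. Suppose that steps $k-n,\dots,k$ of the first use the same innovations as steps $l-n,\dots,l$ of the second. Their residuals enter this stretch at most $2r$ apart. Each step multiplies the distance by at most $\rho$ and adds at most $K$ times the difference of the controls. Since $g$ is Lipschitz,

$$|g_k-\tilde g_l|\le K\Big(\rho^n+\sum_{j=0}^n\rho^j\,|\lambda_{k-j}-\tilde\lambda_{l-j}|\Big).\tag{6}$$

**Reversal: proof of (a).** For $0<k<L$, pair forward step $k$ with reverse step $L-k$. The controls used $j$ steps earlier are

$$\lambda^+_{k-j}=\gamma\Big(\frac{k-j}N\Big),\qquad\lambda^-_{L-k-j}=\gamma\Big(\frac{k+j}N\Big),$$

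which differ by at most $Kj/N$. The innovations are iid, so for this $k$ we may couple the runs as in (6), with $n=\min(k,L-k)$, without changing either expectation. As $\sum_jj\rho^j<\infty$,

$$|\mathbb Eg_k^+-\mathbb Eg_{L-k}^-|\le K\big(\rho^{\min(k,L-k)}+1/N\big).$$

The two steps numbered zero have equal expectations. Summing over $k$ gives $|F|\le K(1+L/N)\le KM$.

**One changed innovation: proof of (b).** Replacing $\zeta_j$ leaves $g_k$ unchanged for $k<j$ and changes $g_j$ by at most $K$. For $k>j$, apply (6) with equal controls, $l=k$ and $n=k-j-1$. It bounds the change in $g_k$ by $K\rho^{k-j-1}$. The sum of these changes is at most $K$.

**The quadratic coefficient: proof of (c).** Fix $M,N$ and let $\delta\to0$ through real values. Remainders in powers of $\delta$ below are uniform in the innovations. They may depend on $L$, because we use them only to identify a Taylor coefficient.

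From (1), $W_k=Y^{1/2}+O(\delta)$ and $X_k=\delta\,\mathsf S(x_k)+O(\delta^2)$, where

$$x_0=0,\qquad x_{k+1,i}=(1-\alpha_k\kappa_i)x_{k,i}-\alpha_k\sqrt{\tau_k}\,\kappa_i\zeta_{k,i}.\tag{7}$$

The relaxed angle is constant along the flow, so $\Phi'(W)[(WW^\top-Y)W]=0$. Taylor's formula for $g_k=\Phi(W_k-H_kW_k)-\Phi(W_k)$ therefore reads

$$g_k=-\delta\alpha_k\sqrt{\tau_k}\,\Phi'(W_k)[\mathsf S(\zeta_k)W_k]+\frac{\delta^2\alpha_k^2}2(x_k+\sqrt{\tau_k}\zeta_k)^\top A\,(x_k+\sqrt{\tau_k}\zeta_k)+O(\delta^3).\tag{8}$$

Put $W=(Y+uZ)^{1/2}$ in the invariance identity, divide by $u$, and let $u\to0$. This gives $\Phi'(Y^{1/2})[ZY^{1/2}]=0$ for every symmetric $Z$. The first term of (8) is thus $O(\delta^2)$, which proves the first assertion of (c).

That term also has mean zero, because $\zeta_k$ is centered and independent of the past. The coefficient of $\delta^2$ in $\mathbb E\Theta$ is therefore

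$$\sum_{i,j}\sum_{k<L}\frac{\alpha_k^2A_{ij}}2\big(\mathbb E[x_{k,i}x_{k,j}]+\tau_k\Sigma_{ij}\big).\tag{9}$$

From here on, all constants are again independent of $M$ and $N$. Fix $(i,j)$ and put $c_k=\mathbb E[x_{k,i}x_{k,j}]$. Write $a_k,v_k,f_k$ for the values of $a_{ij},v_{ij},f_{ij}$ at $\lambda_k$. By (7),

$$c_0=0,\qquad c_{k+1}-v_k=a_k(c_k-v_k).\tag{10}$$

Since $|a_k|\le\rho$ and $|v_{k+1}-v_k|\le K/N$, iteration gives

$$|c_k-v_k|\le K(\rho^k+1/N).\tag{11}$$

Replacing $c_k$ by $v_k$ in (9) gives terms that depend only on the current control. Their sum is the same in both orientations, so it cancels from $q$. By (10) and summation by parts, what remains for the pair $(i,j)$ is

$$\sum_{k<L}f_k(1-a_k)(c_k-v_k)=-\sum_{k<L}f_k(c_{k+1}-c_k)=\sum_{k<L}(f_{k+1}-f_k)\,c_{k+1}-f_Lc_L.\tag{12}$$

By (11) and the Lipschitz bound on $\gamma$, the $k$th summand on the right differs from $\int v_{ij}\,df_{ij}$, taken over the arc from $\lambda_k$ to $\lambda_{k+1}$, by at most $KN^{-1}(\rho^k+N^{-1})$. The boundary term is bounded. Hence (12) equals

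$$\pm M\oint_\gamma v_{ij}\,df_{ij}+O(1+M/N),$$

with the sign of the orientation. Taking half the difference and summing over $(i,j)$ gives $q=M\mu_b+O(1+M/N)$, by (2). ∎

## B Period error and skewed noise

This appendix proves Corollary 3. Theorem 1 does not depend on it.

**Twice differentiable loops.** Fix $(i,j)$ and an orientation. Regard $a,v,f$ as periodic $C^2$ functions of the loop time $s$, and set $p=-v'/(1-a)$. By (10), the error $e_k=c_k-v_k-p_k/N$ satisfies $e_{k+1}=a_ke_k+O(N^{-2})$. Thus $e_k=O(\rho^k+N^{-2})$. For $k/N\le s\le(k+1)/N$, it follows that

$$c_{k+1}=v(s)+\Big(\frac{k+1}N-s\Big)v'(s)+\frac{p(s)}N+O(\rho^k+N^{-2}).$$

Multiply by $f'(s)$ and integrate over this interval. Since $v'f'$ is Lipschitz, replacing the weight $(k+1)/N-s$ by its average $1/(2N)$ costs $O(N^{-3})$. Summing over $k$ shows that (12) equals

$$\pm M\oint_\gamma v\,df+\frac MN\int_0^1\Big(\frac12-\frac1{1-a}\Big)v'f'\,ds+O(1+M/N^2).$$

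Reversal changes the signs of both $v'$ and $f'$, so the second integral cancels from the contrast. Hence $q=M\mu_b+O(1+M/N^2)$, and (5) gives the improved bound.

**Third moments.** Near zero, $\Theta=\Phi(W_L)$ is a holomorphic function of $\delta\zeta_0,\dots,\delta\zeta_{L-1}$. Its coefficient of $\delta^3$ is therefore a homogeneous cubic polynomial in the innovations. Each monomial either contains some time index exactly once or involves a single time index. In the first case its mean vanishes by independence and centering. In the second its mean is a third moment. If these moments vanish, $F$ has no cubic term and (5) still holds.

Without that assumption, use (4) with $m=3$. The right side of (5) becomes $KM\varepsilon^{3/2}\le Kt\sqrt\varepsilon$, and the rest of the proof is unchanged. ∎
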